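# A Spectral Entropy Law for Floating-Point Reduction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the second-moment model of summation, the leading rounding cost of a reduction tree $T$ is $\langle K_T,M\rangle$, where $K_T$ is the common-ancestor kernel and $M$ is the second-moment matrix of the $k$ inputs. When $M$ is diagonal, Huffman coding minimizes this cost and Shannon entropy determines its size. We study the design problem for arbitrary positive semidefinite $M$.

Let $W=\operatorname{tr}M$, and let $H(M)$ be the von Neumann entropy of $M/W$ in bits. We construct, in deterministic polynomial time, a tree of height $O(\log k)$ whose cost is at most $W\{H(M)+C\}+20\,\mathbf 1^\top M\mathbf 1$. Here $C$ is a large absolute constant. No independence, centering, or comparability of variances is needed. Under stochastic rounding without overflow or underflow, this gives an all-orders mean-square error bound. For a matrix product with an $m\times n$ result, one operand-dependent tree replaces the leading factor $\log_2k$ by $\log_2(mn)+O(1)$.

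The coefficient of the entropy is sharp for every spectrum. For Gram matrices of $k$ i.i.d. centered Gaussian vectors in dimension at most $k$, the entropy of the covariance determines the normalized expected optimum up to $O(\log\log k)$. Finally, we approximate the optimal cost within a factor $4\log_2\operatorname{rank}M+O(1)$, and prove that a factor $c\log k$ is NP-hard for some $c>0$. The lower bounds concern the kernel cost rather than the error of an individual computation.

## 1. Introduction

Adding $k\ge2$ numbers takes $k-1$ additions in any order, but the order decides which partial sums are rounded. We describe an order by a full binary tree $T$ with labeled leaves. Write $\operatorname{int}(T)$ for its internal nodes, $h(T)$ for its height, and $\mathcal L(v)$ for the leaves below $v$.

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] measure a tree by its expected squared partial sums. For inputs $p=(p_1,\ldots,p_k)^\top$ with $M=\mathbb E[pp^\top]$, this cost is
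$$
\mathbb E\sum_{v\in\operatorname{int}(T)}\Big(\sum_{i\in\mathcal L(v)}p_i\Big)^2=\langle K_T,M\rangle ,
$$
where $(K_T)_{ij}$ is the number of internal nodes above both $i$ and $j$. The same expression governs general matrix multiplication (GEMM). The design problem is to determine
$$
\operatorname{OPT}(M)=\min_T\langle K_T,M\rangle .
$$

For diagonal $M$, the optimum is a Huffman tree [1, Proposition 3.2]. For correlated inputs and general GEMM operands, [1] identifies the objective but does not optimize it. The diagonal alone can be a poor guide. Suppose that $k$ is a power of two, the first $k/2$ inputs equal one standard normal variable, and the others equal its negative. Pairwise summation in the given order is a Huffman tree and costs $\Theta(k^2)$, whereas the optimum is zero.

We show that the Huffman bound extends to all $M$ when variances are replaced by eigenvalues. Throughout, $\log$ has base two. For $M\ne0$ with eigenvalues $\lambda_j$, put
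$$
W=\operatorname{tr}M,\qquad H(M)=\sum_j\frac{\lambda_j}{W}\log\frac{W}{\lambda_j}.
$$
The results have three parts.

*Part 1 (entropy bound).* Every nonzero positive semidefinite $M$ satisfies
$$
\operatorname{OPT}(M)\le W\{H(M)+C\}+20\,\mathbf 1^\top M\mathbf 1 \tag{1}
$$
with an absolute constant $C$ (Theorem 4.3). The quantity $\mathbf 1^\top M\mathbf 1$ is the cost of the last addition, which every tree pays. The entropy $H(M)$ is at most $\log\operatorname{rank}M$ and at most the Shannon entropy of the normalized diagonal. Thus, apart from the two additive terms, correlated inputs can be summed as cheaply as their principal components. Only the order of the additions changes.

*Part 2 (sharpness).* For every spectrum, a diagonal matrix attains (1) up to $O(W)$. For Gram matrices of i.i.d. centered Gaussian vectors in dimension at most $k$, even a tree chosen after seeing the data gains only $O(\log\log k)$ over the entropy of the covariance (Theorem 6.3).

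*Part 3 (approximation threshold).* The construction yields an approximation ratio of $4\log\operatorname{rank}M+O(1)$. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio as a function of $k$ is $\Theta(\log k)$ (Theorems 7.1 and 7.3).

### 1.1 Construction Overview

We represent the inputs by vectors and repeatedly split them into two groups with nearly equal sums. Standard balancing estimates are stated in terms of the longest vector, and any constant factor they lose is lost at every level of the tree. To obtain (1), we need an estimate that treats each length separately and has leading constant one. The estimates for different levels and lengths then telescope.

| Step | Operation on a set of inputs |
|---|---|
| 1 | Remove inputs that carry a fixed fraction of the remaining weight. |
| 2 | Group the other inputs into dyadic weight classes. |
| 3 | Assign signs from heavy to light, using lighter inputs to offset heavier ones. |
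| 4 | Recurse on the two sign classes, add their totals, and add the removed inputs. |

Section 2 sets up the vector model, Section 3 proves the balancing estimate, and Section 4 builds the tree. Section 5 derives the rounding-error bounds. Sections 6 and 7 treat sharpness and approximation.

## 2. Vector Model

Choose vectors $x_1,\ldots,x_k$ with Gram matrix $M$. For $S\subseteq[k]$, define
$$
w_i=\|x_i\|^2,\qquad W_S=\sum_{i\in S}w_i,\qquad q_S=\sum_{i\in S}x_i,\qquad \Gamma_S=\sum_{i\in S}x_ix_i^\top .
$$
We call $w_i$ the weight of input $i$ and abbreviate $q_v=q_{\mathcal L(v)}$. Then
$$
\langle K_T,M\rangle=\sum_{v\in\operatorname{int}(T)}\|q_v\|^2 .
$$
The matrix $\Gamma_S$ has the same nonzero eigenvalues as the Gram matrix of $(x_i)_{i\in S}$.

### 2.1 Split Discrepancy

The discrepancy of a split $S=S^+\sqcup S^-$ is $\Delta=q_{S^+}-q_{S^-}$. The parallelogram law gives
$$
2\|q_{S^+}\|^2+2\|q_{S^-}\|^2=\|q_S\|^2+\|\Delta\|^2. \tag{2}
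$$

### 2.2 A Truncated Trace

Independent signs give $\mathbb E\|\Delta\|^2=\operatorname{tr}\Gamma_S$. A better choice of signs suppresses the large eigenvalues. To measure this gain, define for $t>0$
$$
g_t(\lambda)=\begin{cases}\lambda,&0\le\lambda\le t,\\ t\{1+\ln(\lambda/t)\},&\lambda>t,\end{cases}
\qquad F_t(\Gamma)=\operatorname{tr}g_t(\Gamma).
$$
The function $g_t$ is concave, with derivative $\min(1,t/\lambda)$, and is nondecreasing in $t$. By the standard properties of trace functions [2], $F_t$ is concave, and positive semidefinite matrices satisfy
$$
F_t(\Gamma')\le F_t(\Gamma)+\operatorname{tr}\big[g_t'(\Gamma)(\Gamma'-\Gamma)\big], \tag{3}
$$
$$
F_t(\Gamma)\le F_t(\Gamma+\Gamma')\le F_t(\Gamma)+\operatorname{tr}\Gamma', \tag{4}
$$
$$
F_t(\Gamma)+F_t(\Gamma')\le F_{2t}(\Gamma+\Gamma'). \tag{5}
$$
Inequality (5) follows from concavity and $2g_t(\lambda/2)=g_{2t}(\lambda)$.

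Entropy appears when we sum over dyadic thresholds. For $0<\lambda\le t$,
$$
\sum_{j\ge0}g_{2^{-j}t}(\lambda)\le\lambda\{\log(t/\lambda)+4.39\}. \tag{6}
$$
Indeed, at most $\log(t/\lambda)+1$ thresholds are at least $\lambda$. The others contribute at most $\lambda\sum_{j\ge0}2^{-j}(1+j\ln2)=\lambda(2+2\ln2)$.

## 3. Balancing Vectors of Unequal Length

We first round one class of vectors while allowing small fractional adjustments to the others. We then apply this step to every class.

### 3.1 One Weight Class

**Lemma 3.1 (Rounding with compensation).** Let $U$ and $J$ be disjoint index sets and let $w>0$. Suppose that $w_i\le w$ on $U$ and $x_j\ne0$ on $J$. Put $b_i=1$ on $U$ and $b_j=\|x_j\|/\sqrt{6w}$ on $J$. Let $y$ be any vector, and let $z^0\in[-1,1]^U$ be extended by zero on $J$. Then there is a $z$ with $z_i=\pm1$ on $U$ and $|z_j|\le b_j$ on $J$ such that
$$
\Big\|y+\sum_{i\in U\cup J}(z_i-z_i^0)x_i\Big\|^2\le\|y\|^2+F_{8w}(\Gamma_{U\cup J})-F_{8w}(\Gamma_J).
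$$

*Proof.* Write $F=F_{8w}$, and let $Y(z)$ be the vector on the left. On the box $|z_i|\le b_i$, define
$$
\sigma_i=1-\frac{z_i^2}{b_i^2},\qquad \Gamma(z)=\sum_{i\in U\cup J}\sigma_ix_ix_i^\top,
$$
$$
P(z)=\|Y(z)\|^2+6w\sum_{j\in J}z_j^2+F(\Gamma(z)).
$$
By (4), $P(z^0)\le\|y\|^2+F(\Gamma_{U\cup J})$. If $z_i=\pm1$ throughout $U$, then $\Gamma_J-\Gamma(z)$ is positive semidefinite with trace $6w\sum_Jz_j^2$. In that case (4) gives $P(z)\ge\|Y(z)\|^2+F(\Gamma_J)$. It therefore suffices to reach such a point without increasing $P$.

Call coordinate $i$ free if $\sigma_i>0$, and suppose that some coordinate in $U$ is free. Put $\Gamma=\Gamma(z)$ and $D=g_{8w}'(\Gamma)$, so that $0\preceq D\preceq I$. By (3), whenever $z+sv$ lies in the box,
$$
P(z+sv)\le P(z)+s\,\ell(v)+s^2Q(v), \tag{7}
$$
where $\ell$ is linear and
$$
Q(v)=\Big\|\sum_iv_ix_i\Big\|^2+6w\sum_{j\in J}v_j^2-\sum_{i\in U}v_i^2\,x_i^\top Dx_i .
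$$
We have dropped the nonpositive terms $-v_j^2b_j^{-2}x_j^\top Dx_j$ for $j\in J$.

We claim that $Q(v)\le0$ for some nonzero $v$ supported on the free coordinates. Let $R$ equal $\Gamma^{-1}$ on the eigenspaces with eigenvalue greater than $8w$, and zero on the others. Then $I-\Gamma R$ is an orthogonal projector, and
$$
R\Gamma R=R,\qquad D=I-\Gamma R+8wR.
$$
Let $\gamma_i$ be independent uniform signs for $i\in U$, and let $\gamma_j=0$ for $j\in J$. Set
$$
\tilde x_i=\sqrt{\sigma_i}\,x_i,\qquad \xi=\sum_{i\in U}\gamma_i\tilde x_i,\qquad v_i=\sqrt{\sigma_i}\,(\gamma_i-\tilde x_i^\top R\xi).
$$
The covariance of $\xi$ is $V=\sum_U\tilde x_i\tilde x_i^\top$. We estimate the three terms of $Q(v)$ in turn.

First, $\sum_iv_ix_i=(I-\Gamma R)\xi$ has mean square $\operatorname{tr}[V(I-\Gamma R)]$. Second, $\sum_Jv_j^2\le\xi^\top R\Gamma R\xi$, whose mean is $\operatorname{tr}(VR)$. Third, for $i\in U$,
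$$
\mathbb Ev_i^2\ge\sigma_i(1-2\tilde x_i^\top R\tilde x_i)\ge\tfrac34\sigma_i. \tag{8}
$$
Since $\tilde x_i^\top D\tilde x_i\le w$, the first inequality in (8) gives
$$
\mathbb E\sum_{i\in U}v_i^2\,x_i^\top Dx_i\ge\operatorname{tr}(VD)-2w\operatorname{tr}(VR).
$$
Consequently,
$$
\mathbb EQ(v)\le\operatorname{tr}\big[V(I-\Gamma R+8wR-D)\big]=0.
$$
By (8), $v\ne0$ with positive probability. Since $Q(0)=0$, the claim follows.

Choose the sign of $s$ so that $s\,\ell(v)\le0$, and move until another coordinate reaches the boundary. By (7), $P$ does not increase. After at most $|U|+|J|$ steps, no coordinate of $U$ is free. ∎

### 3.2 All Weight Classes

The adjustments permitted in Lemma 3.1 form a geometric series over dyadic classes. A light vector can therefore compensate for every heavier class before receiving its own sign.

**Proposition 3.2 (Spectral balancing).** Suppose that $0<\|x_i\|^2\le\bar w_i$ for $i\in S$. For $c\in\mathbb Z$, put $J_c=\{i\in S:\bar w_i\le2^c\}$. There are signs $\varepsilon_i$ such that
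$$
\Big\|\sum_{i\in S}\varepsilon_ix_i\Big\|^2\le\sum_c\big\{F_{2^{c+3}}(\Gamma_{J_c})-F_{2^{c+3}}(\Gamma_{J_{c-1}})\big\}.
$$

*Proof.* Start with coefficients $\zeta=0$ and process the nonempty classes in decreasing order of $c$. For class $c$, apply Lemma 3.1 with
$$
U=J_c\setminus J_{c-1},\quad J=J_{c-1},\quad w=2^c,\quad y=\sum_i\zeta_ix_i,\quad z^0=\zeta|_U.
$$
Replace $\zeta_i$ by $z_i$ on $U$, and add $z_j$ to $\zeta_j$ on $J$. Before its own class is processed, a coefficient has moved by at most
$$
\sum_{j\ge1}\sqrt{2^{-j}/6}=\frac{\sqrt2+1}{\sqrt6}<1.
$$
Thus each application is valid. Adding the resulting inequalities proves the bound. ∎

## 4. The Entropy Bound

We now define a potential whose decrease pays for the discrepancy in Proposition 3.2. In Sections 4.1 and 4.2, all weights are positive.

### 4.1 A Potential on Input Sets

Fix an integer $c_*$ with $2^{c_*}\ge W$. For $S\subseteq[k]$, let $S_c=\{i\in S:w_i\le2^c\}$, and define
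$$
\Psi(S)=\sum_{c\le c_*}F_{2^{c+4}}(\Gamma_{S_c})-W_S(c_*-\log W_S),\qquad\Psi(\varnothing)=0,
$$
$$
\mathcal D(S)=\sum_{c\le c_*}\big\{F_{2^{c+4}}(\Gamma_{S_c})-F_{2^{c+4}}(\Gamma_{S_{c-1}})\big\}.
$$
Both sums have finitely many nonzero terms.

**Lemma 4.1 (Potential inequalities).**

(a) If $S'\subseteq S$, then $0\le\Psi(S')\le\Psi(S)+W_S$. Moreover, $\Psi([k])\le W\{H(M)+10\}$.

(b) If $S=S^+\sqcup S^-$ and $W_{S^\pm}=(1\pm\delta)W_S/2$, then
$$
\Psi(S)-\Psi(S^+)-\Psi(S^-)\ge\mathcal D(S)-\delta^2W_S.
$$

*Proof.* Each summand of $\Psi(S)$ with $2^c\ge W_S$ equals $W_S$. Hence, for nonempty $S$,
$$
\Psi(S)=\sum_{2^c<W_S}F_{2^{c+4}}(\Gamma_{S_c})+W_S\big(1+\log W_S-\lceil\log W_S\rceil\big).
$$
The sum is nonnegative and increasing in $S$, and the last term lies in $[0,W_S]$. For $S=[k]$, replace each $\Gamma_{S_c}$ by $\Gamma_{[k]}$ and apply (6) to every eigenvalue with $t=16W$. This proves (a).

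For (b), inequality (5) and a shift of index give
$$
\sum_\pm\sum_{c\le c_*}F_{2^{c+4}}(\Gamma_{S^\pm_c})\le\sum_{c\le c_*}F_{2^{c+5}}(\Gamma_{S_c})=W_S+\sum_{c\le c_*}F_{2^{c+4}}(\Gamma_{S_{c-1}}).
$$
The binary entropy of $(a,1-a)$ is at least $4a(1-a)$, so
$$
W_S\log W_S-\sum_\pm W_{S^\pm}\log W_{S^\pm}\ge(1-\delta^2)W_S.
$$
Combining the last two displays proves (b). ∎

### 4.2 One Split

Call a nonempty set $S$ *spread* if $w_i\le W_S/64$ for every $i\in S$. For such a set, one extra coordinate lets us balance the weights and the vectors together. Define
$$
E(S)=100\sum_{i\in S}w_i\sqrt{w_i/W_S}.
$$

**Lemma 4.2 (Balanced split).** Every spread set has a split satisfying
$$
0.41\,W_S\le W_{S^\pm}\le0.59\,W_S,\qquad\|\Delta\|\le\tfrac32\sqrt{W_S}, \tag{9}
$$
$$
\|\Delta\|^2\le\Psi(S)-\Psi(S^+)-\Psi(S^-)+E(S). \tag{10}
$$

*Proof.* Put $a_i=8w_i/\sqrt{W_S}$ and $\hat x_i=(x_i,a_i)$. Then $\|\hat x_i\|^2\le2w_i$. Apply Proposition 3.2 to these vectors with $\bar w_i=2w_i$, and split by sign. With $\delta$ as in Lemma 4.1,
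$$
\|\Delta\|^2+64\delta^2W_S\le\sum_c\big\{F_{2^{c+4}}(\hat\Gamma_{S_c})-F_{2^{c+4}}(\hat\Gamma_{S_{c-1}})\big\}. \tag{11}
$$
By (4), the right side is at most $2W_S$. Thus $\|\Delta\|^2\le2W_S$ and $|\delta|\le32^{-1/2}<0.18$, which gives (9).

The extra coordinate adds $aa^\top$ to the Gram matrix. Applying (4) to Gram matrices shows that
$$
F_t(\Gamma_{S_c})\le F_t(\hat\Gamma_{S_c})\le F_t(\Gamma_{S_c})+\sum_{i\in S_c}a_i^2 .
$$
Only indices with $S_c\ne S_{c-1}$ contribute to (11), and these satisfy $2^c<W_S/32$. Input $i$ belongs to $S_c$ for at most $\log(W_S/w_i)$ of them. Since $\log x\le1.07\sqrt x$, the right side of (11) is at most
$$
\mathcal D(S)+64\sum_{i\in S}\frac{w_i^2}{W_S}\log\frac{W_S}{w_i}\le\mathcal D(S)+0.7\,E(S).
$$
Lemma 4.1(b) now gives (10). ∎

### 4.3 The Full Tree

It remains to handle sets that are not spread. Removing a heavy input disturbs the cancellation in the remaining sum. We charge this disturbance to the removed weight.

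**Theorem 4.3 (Spectral entropy bound).** There is an absolute constant $C$ such that every nonzero positive semidefinite $k\times k$ matrix $M$ admits a tree of height $O(\log k)$ with
$$
\langle K_T,M\rangle\le W\{H(M)+C\}+20\,\mathbf 1^\top M\mathbf 1 .
$$
For rational $M$, the tree can be found in deterministic polynomial time.

*Proof.* *Regularization.* Replace $M$ by $M'=M+(W/k^2)I$, with trace $W'=W(1+1/k)$. This does not decrease the cost of any tree, and it increases $\mathbf 1^\top M\mathbf 1$ by $W/k$. Subadditivity of $x\log(W'/x)$ gives
$$
W'H(M')\le WH(M)+W\log(1+1/k)+\frac Wk\log(k^2+k)\le WH(M)+3W.
$$
We may therefore assume that $w_i\ge W/(2k^2)$ for all $i$.

*Construction.* If $S$ is spread, split it by Lemma 4.2, recurse, and add the two results.

Otherwise, repeatedly remove a heaviest input until the remainder $S'$ is spread or empty. Sum the removed inputs sequentially, in reverse order of removal. If $S'$ is nonempty, recurse on it and add the two results.

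In the second case, each removal multiplies the remaining weight by at most $63/64$. The $j$th removed vector therefore has norm at most $(63/64)^{(j-1)/2}\sqrt{W_S}$. Summing geometric series shows that the sequential part costs $O(W_S)$ and that
$$
\|q_S-q_{S'}\|=O(\sqrt{W_S}),\qquad W_{S'}\le\tfrac{63}{64}W_S. \tag{12}
$$
The lower bound on the weights limits each sequential part to $O(\log k)$ inputs. By (9), it also limits each root-to-leaf path to $O(\log k)$ splits. At most one other addition separates consecutive splits, so the height is $O(\log k)$.

*Cost.* Let $\operatorname{cost}(S)$ be the cost of the subtree built on $S$. Let $\mathcal E(S)$ be the sum of $E$ over all spread sets split in that subtree. Define
$$
m(S)=\max\{0,\ \|q_S\|-6\sqrt{W_S}\}.
$$
We prove by induction on $|S|$ that, for an absolute constant $b$,
$$
\operatorname{cost}(S)\le\Psi(S)+2\|q_S\|^2+18\,m(S)^2+bW_S+\mathcal E(S), \tag{13}
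$$
and that $18$ can be replaced by $9$ when $S$ is spread.

Suppose first that $S$ is spread. By (9),
$$
\|q_{S^\pm}\|\le\tfrac12(\|q_S\|+\|\Delta\|)\le\tfrac12m(S)+3.75\sqrt{W_S}.
$$
Since $6\sqrt{0.41}>3.75$, we have $m(S^\pm)\le m(S)/2$. Add the induction hypotheses for $S^\pm$ and the root cost $\|q_S\|^2$. Equations (2) and (10) then give (13) with coefficient $9$.

Suppose next that $S$ is not spread; this includes singletons. The stronger induction hypothesis applies to $S'$, with all terms zero if $S'$ is empty. Hence
$$
\operatorname{cost}(S)\le O(W_S)+\|q_S\|^2+2\|q_{S'}\|^2+9\,m(S')^2+\Psi(S')+bW_{S'}+\mathcal E(S).
$$
By (12), each of $\|q_S\|$, $\|q_{S'}\|$, and $m(S')$ is at most $m(S)+O(\sqrt{W_S})$. Their total contribution is at most
$$
12\{m(S)+O(\sqrt{W_S})\}^2\le18\,m(S)^2+O(W_S).
$$
Also, $\Psi(S')\le\Psi(S)+W_S$. None of the implied constants depends on $b$. For large $b$, the surplus $b(W_S-W_{S'})\ge bW_S/64$ absorbs all these $O(W_S)$ terms. This proves (13).

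Finally, fix an input $i$. The spread sets containing it in the recursion have weight at least $64w_i$, and each has at most $0.59$ times the weight of the preceding one. Therefore
$$
\mathcal E([k])\le\frac{100\,W}{8(1-\sqrt{0.59})}\le54W.
$$
Apply (13) to $[k]$, using Lemma 4.1(a) and $m([k])^2\le\|q_{[k]}\|^2=\mathbf 1^\top M\mathbf 1$. This proves the cost bound. Appendix A verifies the running time. ∎

### 4.4 Equal Variances

When the diagonal is constant, the constants become small, and a permutation followed by ordinary pairwise summation suffices.

**Proposition 4.4 (Permuted pairwise summation).** Suppose that $k=2^L$ and $M_{ii}=w>0$ for all $i$. Some assignment of inputs to the complete binary tree satisfies
$$
\langle K_T,M\rangle\le W\{H(M)+8\}+2\,\mathbf 1^\top M\mathbf 1 .
$$

*Proof.* At a node with leaf set $S$ of size $n$, pair the inputs uniformly at random. The pair differences $d$ satisfy $\|d\|^2\le4w$ and
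$$
\mathbb E\sum dd^\top=\frac{n\Gamma_S-q_Sq_S^\top}{n-1}.
$$
A signing of the differences splits $S$ into equal halves. Apply Lemma 3.1 with $J=\varnothing$, $y=0$, and $z^0=0$. By concavity and (4), some pairing and signing satisfy
$$
\|\Delta\|^2\le F_{32w}(\Gamma_S)+\frac{W_S}{n-1}.
$$
By (5), the squared discrepancies at depth $\ell$ total at most $F_{2^{\ell+5}w}(\Gamma_{[k]})+W/(2^{L-\ell}-1)$. Sum over $0\le\ell<L$, using (6) with $t=16W$ and $\sum_{j\ge1}(2^j-1)^{-1}<1.61$. This gives $\sum_v\|\Delta_v\|^2\le W\{H(M)+10\}$.

Summing (2) over the internal nodes gives
$$
\langle K_T,M\rangle=2\,\mathbf 1^\top M\mathbf 1-2W+\sum_v\|\Delta_v\|^2,
$$
which completes the proof. ∎

## 5. Rounding Error in Sums and GEMM

The logarithmic height converts the cost bound into an all-orders error bound. In this section, operations use standard stochastic rounding with independent draws and unit roundoff $u$. We assume that no overflow or underflow occurs.

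**Corollary 5.1 (Mean-square error).** Let $T$ be the tree of Theorem 4.3, so that $h(T)=O(\log k)$.

(a) For floating-point inputs with second-moment matrix $M$, the summation error satisfies
$$
\mathbb E[e_T^2]\le u^2(1+u^2)^{h(T)}\big[W\{H(M)+C\}+20\,\mathbf 1^\top M\mathbf 1\big].
$$

(b) Let $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{k\times n}$ be floating-point matrices. Build $T$ from the entrywise product $G=(A^\top A)\circ(BB^\top)$, assumed nonzero. If every entry of $AB$ is accumulated on $T$ from rounded products, then
$$
\mathbb E\|\widehat{AB}-AB\|_F^2\le u^2(1+u^2)^{h(T)}\big[\operatorname{tr}(G)\{H(G)+C+1\}+20\|AB\|_F^2\big].
$$
Moreover, $H(G)\le\log(mn)$.

*Proof.* Fix the inputs, and let $V_v$ be the mean-square error at $v$. Rounding $x$ is unbiased and has variance at most $u^2x^2$. Errors in disjoint subtrees are independent. As in [1, Theorem 2.2], it follows that
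$$
V_v\le(1+u^2)(V_{v_1}+V_{v_2})+u^2\Big(\sum_{i\in\mathcal L(v)}p_i\Big)^2,
$$
where $v_1,v_2$ are the children of $v$. Unrolling this recurrence and averaging over the inputs proves (a).

For (b), $G$ is the Gram matrix of the $k$ matrices $A_{:,\ell}B_{\ell,:}$ in the Frobenius inner product. Thus $\operatorname{rank}G\le mn$ and $\mathbf 1^\top G\mathbf 1=\|AB\|_F^2$. Sum the recurrence over output entries. The product leaves have total variance at most $u^2\operatorname{tr}G$. ∎

For operands with i.i.d. centered entries, every tree fixed in advance has expected cost at least $\mathbb E[\operatorname{tr}G]\log k$ [1, Proposition 3.1 and Section 4.2]. In that case $\mathbb E\|AB\|_F^2=\mathbb E\operatorname{tr}G$. The operand-dependent tree therefore replaces $\log k$ by $\log(mn)+O(1)$, with the same number of additions and one order shared by all entries.

Low rank is not required for a gain. If the ordered eigenvalues satisfy $\lambda_j\le aWj^{-1-\epsilon}$ for fixed $a,\epsilon>0$, then $H(M)$ is bounded independently of $k$.

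## 6. Sharpness

We first compare the bound with the worst matrix having a given spectrum. We then show that it is nearly attained by random correlated instances.

### 6.1 Prescribed Spectra

**Proposition 6.1 (Worst case for each spectrum).** Among positive semidefinite matrices with a given nonzero spectrum and $\mathbf 1^\top M\mathbf 1\le W$, the largest value of $\operatorname{OPT}(M)$ lies between $WH(M)$ and $W\{H(M)+C+20\}$.

*Proof.* Theorem 4.3 gives the upper bound. The diagonal matrix has $\mathbf 1^\top M\mathbf 1=W$ and cost $\sum_i\lambda_id_i$, where $d_i$ is the depth of leaf $i$. The expected length of a binary prefix code is at least the entropy [3], which gives the lower bound. ∎

Neither additive term in (1) can be removed. The constant inputs $(1,1,-2)$ have zero entropy, zero sum, and positive cost. The inputs $(1,\ldots,1)$ have zero entropy, $W=k$, and cost at least $k^2$.

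### 6.2 Gaussian Instances

A tree adapted to the data can exploit accidental cancellation. To limit this effect, we prove a determinant analogue of the prefix-code bound.

**Lemma 6.2 (Determinant bound).** Let $\beta=1+\log k$. For every tree and every $\alpha>0$,
$$
\ln\det(I+\alpha K_T)\ge k\alpha\{\log\min(k,1/\alpha)-\log\beta-1\}.
$$

*Proof.* The left side divided by $\alpha$ is nonincreasing in $\alpha$, so we may assume $\alpha\ge1/k$. Put $s_i=\alpha$ at the leaves. At an internal node, put
$$
t_v=s_{v_1}+s_{v_2},\qquad s_v=\frac{t_v}{1+t_v}.
$$
Multiplying the $N(0,t)$ density by $e^{-x^2/2}$ gives $(1+t)^{-1/2}$ times the $N(0,t/(1+t))$ density. We use this fact to evaluate $\mathbb E\exp(-p^\top K_Tp/2)$ from the leaves upward, with $p\sim N(0,\alpha I)$. The result is
$$
\ln\det(I+\alpha K_T)=\sum_v\ln(1+t_v)\ge\sum_vs_v\ge\sum_vt_v-k\alpha, \tag{14}
$$
where the sums run over internal nodes.

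Start a particle at a uniformly random leaf and move it toward the root. It stops at a nonroot internal node $v$ with probability $s_v$, and it always stops at the root. By induction, it reaches $v$ with probability $t_v/(k\alpha)$. Its expected number of steps is therefore $\bar n=\sum_vt_v/(k\alpha)$.

Let $V$ be the stopping node. Given $V=v$, each starting leaf has probability at most $\alpha/t_v$. The prefix-code bound in the subtree at $v$ shows that the conditional expected number of steps is at least $\log(t_v/\alpha)$. Also,
$$
\mathbb E[1/t_V]=\frac1{k\alpha}\Big(1+\sum_{v\ne\mathrm{root}}s_v\Big)\le1+\bar n.
$$
Jensen's inequality now gives $\bar n\ge\log(1/\alpha)-\log(1+\bar n)$.

If $\bar n\le\log k$, this implies $\bar n\ge\log(1/\alpha)-\log\beta$. If $\bar n>\log k$, the same conclusion follows from $\alpha\ge1/k$. Substitute into (14). ∎

**Theorem 6.3 (Gaussian entropy law).** Let $x_1,\ldots,x_k$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$, where $d\le k$ and $\operatorname{tr}\Sigma=1$. Let $M$ be their Gram matrix. With probability at least $1-k^{-k}$,
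$$
\operatorname{OPT}(M)\ge k\{H(\Sigma)-2\log(1+\log k)-6\}.
$$
Moreover, $\mathbb E\operatorname{OPT}(M)\le k\{H(\Sigma)+C+20\}$.

*Proof.* The function $\Gamma\mapsto\operatorname{tr}(\Gamma)H(\Gamma)$ is concave, being the homogeneous extension of von Neumann entropy. Since $\mathbb E\Gamma_{[k]}=k\Sigma$ and $\mathbb E\|q_{[k]}\|^2=k$, the upper bound follows from Theorem 4.3.

Let $\mu_j$ be the positive eigenvalues of $\Sigma$. Because $d\le k$ and $x\log(1/x)\le1$,
$$
\sum_j\mu_j\log\min(k,1/\mu_j)\ge H(\Sigma)-1.
$$
For a fixed tree, Lemma 6.2 therefore gives
$$
\mathbb Ee^{-\beta\langle K_T,M\rangle/2}=\prod_j\det(I+\beta\mu_jK_T)^{-1/2}\le\exp\Big[-\frac{\beta k}2\{H(\Sigma)-2\log\beta-2\}\Big].
$$
By Markov's inequality, this tree violates the stated lower bound with probability at most $e^{-2\beta k}\le k^{-2k}$. There are $(2k-3)!!\le k^k$ trees, so a union bound completes the proof. ∎

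## 7. Approximating the Optimal Tree

Particular matrices can have optima far below the entropy bound. We now determine, up to a constant, the approximation ratio achievable in polynomial time. Input matrices in this section are rational.

### 7.1 A Logarithmic Ratio in the Rank

We first remove cancellation between pairs by matching, as Kao and Wang do for scalar inputs [4].

**Theorem 7.1 (Approximation algorithm).** For positive semidefinite $M$ of rank $r\ge1$, a tree of cost at most $\{4\log r+O(1)\}\operatorname{OPT}(M)$ can be found in deterministic polynomial time.

*Proof.* Partition the inputs into pairs and singletons so as to minimize $W^*=\sum_S\|q_S\|^2$. This is a maximum-weight matching problem with edge weights $-2M_{ij}$.

To bound $W^*$, pair the sibling leaves of an optimal tree. Every other leaf $i$ has a parent $v$ and an internal sibling $v'$, and $w_i\le2\|q_v\|^2+2\|q_{v'}\|^2$. Each internal node is charged with total coefficient at most four. Thus $W^*\le4\operatorname{OPT}(M)$.

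Add the matched pairs and apply Theorem 4.3 to the resulting vectors, using any tree if they all vanish. Their Gram matrix has rank at most $r$. The total cost is at most $W^*(1+\log r+C)+20\|q_{[k]}\|^2$, and $\|q_{[k]}\|^2\le\operatorname{OPT}(M)$. ∎

### 7.2 From Partitions to Trees

For hardness, we construct matrices for which every partition into small sets is expensive. The next lemma shows that every tree then pays at logarithmically many scales. It uses the critical-vertex decomposition from parallel tree contraction [5].

**Lemma 7.2 (Cost at every scale).** Let $0\preceq M\preceq I$, $0<\epsilon\le1$, and $2\le m_0\le k$. Suppose that every partition into sets of size at most $m_0$ satisfies $\sum_S\|q_S\|^2\ge\epsilon k$. Then
$$
k+\operatorname{OPT}(M)\ge c_\epsilon k\lfloor\log m_0\rfloor,
$$
where $c_\epsilon>0$ depends only on $\epsilon$.

*Proof.* Fix a tree and a power of two $m\in[2,m_0]$. Give node $v$ the label $\lfloor|\mathcal L(v)|/m\rfloor$. Starting at the root, process a node $t$ as follows.

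- If its label is zero, output the part $\mathcal L(t)$.
- Otherwise, descend to the last node $b$ with the same label. Output $\mathcal L(t)\setminus\mathcal L(b)$ if it is nonempty, and process both children of $b$.

All parts have fewer than $m$ elements. The children of $b$ have smaller labels, whose sum is at most the label of $b$. By induction, a node with label $r\ge1$ causes at most $2r-1$ branching steps. Hence there are at most $4k/m$ parts.

Assign to each part the node $v$ among its one or two defining nodes for which $\|q_v\|$ is largest. Distinct parts receive distinct nodes. With $a_v=4\|q_v\|^2$, we have $\|q_S\|^2\le\min(m,a_v)$. Parts with $a_v\le\epsilon m/8$ contribute at most $\epsilon k/2$. Therefore
$$
\frac{\epsilon k}2\le\sum_{v:\ m<8a_v/\epsilon}\min(m,a_v).
$$
Sum over the $\lfloor\log m_0\rfloor$ values of $m$. Each node contributes at most $a_v\{3+\log(8/\epsilon)\}$. Including the leaves, $\sum_v\|q_v\|^2\le k+\langle K_T,M\rangle$, and the lemma follows. ∎

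### 7.3 Matching Hardness

We use two published results.

*Bounded three-dimensional matching* [6]. There is an $\epsilon_0\in(0,1)$ for which the following problem is NP-hard. Given triples on $n$ elements, with each element in at most three triples, distinguish instances with a perfect matching from instances in which every matching leaves at least $\epsilon_0n$ elements uncovered.

*Explicit expanders* [7, Section 8]. For each $\gamma>0$, there is a $D$ such that a $D$-regular multigraph on $n^2$ vertices can be constructed in polynomial time, with a symmetric walk matrix of norm at most $\gamma^2$ on mean-zero vectors. A fixed power of the Margulis–Gabber–Galil graph has this property.

**Theorem 7.3 (Logarithmic inapproximability).** There are constants $c_1,C_1>0$ such that it is NP-hard to distinguish
$$
\operatorname{OPT}(M)\le C_1k\qquad\text{from}\qquad\operatorname{OPT}(M)\ge c_1k\log k,
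$$
even when $M$ is an orthogonal projector. Hence approximation within $c\log k$ is NP-hard for some $c>0$.

*Proof.* *Construction.* Take a matching instance and put $\gamma=\epsilon_0/2000$. We may assume that $n\ge\gamma^{-3}$. Take the expander above on $L=n^2$ vertices, with walk matrix $P$.

The inputs are the pairs $(a,\pi)$, where $a$ is an element and $\pi=(\pi_1,\pi_2,\pi_3)$ is a two-edge walk, counted with multiplicity. Thus $k=nLD^2$. Give the triples $y$ containing $a$ distinct labels $j(a,y)\in\{1,2,3\}$. For each triple $y$ and vertex $\ell$, define the block
$$
B_{y,\ell}=\{(a,\pi):a\in y,\ \pi_{j(a,y)}=\ell\}.
$$
Each block has size $\kappa=3D^2$, and each input lies in at most three blocks. Let $N$ have the block indicators as columns, and let $M$ project onto $(\operatorname{range}N)^\perp$. This rational matrix is computable in polynomial time, and $\|q_S\|=\operatorname{dist}(\mathbf 1_S,\operatorname{range}N)$.

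If there is a perfect matching, the blocks of its triples partition the inputs into zero-sum sets of size $\kappa$. Summing these blocks first costs at most $\kappa k$. From now on, suppose that every matching misses at least $\epsilon_0n$ elements.

*Overlap estimates.* Write $N^\top N=\kappa I+Z$. For vectors $f=(f_y)$ and $f'=(f'_y)$ with components in $\mathbb R^L$,
$$
f^\top Zf'=D^2\sum_a\ \sum_{\substack{y,y'\ni a\\y\ne y'}}\big\langle f_y,P^{|j(a,y)-j(a,y')|}f'_{y'}\big\rangle .
$$
Decompose $f=\bar f+f^\circ$, where each $\bar f_y$ is constant and each $f_y^\circ$ has mean zero. The matrix $Z$ preserves these two subspaces, and
$$
|\bar f^\top Z\bar f|\le2\kappa\|\bar f\|^2,\qquad|f^{\circ\top}Zf^\circ|\le2\gamma^2\kappa\|f^\circ\|^2. \tag{15}
$$
If $f$ is a zero-one vector with $|f|\le\gamma^2L$ ones, then $\|\bar f\|^2\le|f|^2/L\le\gamma^2|f|$. Hence
$$
f^\top Zf\le4\gamma^2\kappa|f|. \tag{16}
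$$

*No family of blocks is close to an exact cover.* Let $z$ be any zero-one vector. Select each triple $y$ independently, with probability equal to the mean of $z_y$. Let $t_a$ count the selected triples containing $a$.

Deleting all triples through multiply covered elements leaves a matching that misses at most $9\sum_a(t_a-1)^2$ elements. Thus $\sum_a(t_a-1)^2\ge\epsilon_0n/9$. There are at most $n$ triples, so $\|z^\circ\|^2\le nL$. Expanding the squares and using (15),
$$
\|Nz-\mathbf 1\|^2=LD^2\,\mathbb E\sum_a(t_a-1)^2+z^{\circ\top}Zz^\circ\ge(\epsilon_0/9-6\gamma^2)k. \tag{17}
$$

*A small set with small sum is close to a union of blocks.* Let $|S|\le n\le\gamma^3L$, and put $\theta=N^\top\mathbf 1_S/\kappa$. The entry $\theta_B$ is the fraction of block $B$ lying in $S$, and $\kappa\sum_B\theta_B\le3|S|$.

The images under $N$ of the two subspaces above are orthogonal. The first consists of functions of $a$ alone, so the projection of $\mathbf 1_S$ onto it has squared norm at most $|S|^2/L\le\gamma^2|S|$. By (15), the projection onto the second has squared norm at most $\kappa\|\theta\|^2/(1-2\gamma^2)$. These squared norms add to $|S|-\|q_S\|^2$. Therefore
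$$
\kappa\|\theta\|^2\ge(1-3\gamma^2)|S|-\|q_S\|^2. \tag{18}
$$

Let $f$ indicate the blocks with $\theta_B\ge\gamma$. Then $|f|\le3|S|/(\gamma\kappa)\le\gamma^2L$. Apply $t\le1+\binom t2$ to the integer entries of $Nf$ on $S$, and use (16):
$$
\kappa\sum_{\theta_B\ge\gamma}\theta_B=\langle\mathbf 1_S,Nf\rangle\le|S|+\tfrac12f^\top Zf\le(1+6\gamma)|S|. \tag{19}
$$

Let $z^S$ indicate the blocks with $\theta_B>1/2$. Then $z^S\le f$ and $|z^S|\le6|S|/\kappa$. Expanding the square and using (16) gives
$$
\|Nz^S-\mathbf 1_S\|^2\le(1+24\gamma^2)|S|-\kappa\sum_B\max(0,2\theta_B-1).
$$
On $[0,1]$, we have $\max(0,2\theta-1)\ge2\theta^2-\theta$. Apply this to the blocks with $\theta_B\ge\gamma$. The other blocks contribute at most $3\gamma|S|$ to $\kappa\|\theta\|^2$. Inequalities (18) and (19) now yield
$$
\|Nz^S-\mathbf 1_S\|^2\le2\|q_S\|^2+42\gamma|S|. \tag{20}
$$

*Conclusion.* Take any partition into sets of size at most $n$. The vector $z=\sum_Sz^S$ is zero-one, because at most one part contains more than half of a block. The entries of $Nz-\mathbf 1$ have magnitude at most two, and every $Nz^S-\mathbf 1_S$ is integral. Thus (20) gives
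$$
\|Nz-\mathbf 1\|^2\le2\sum_S\|Nz^S-\mathbf 1_S\|_1\le2\sum_S\|Nz^S-\mathbf 1_S\|^2\le4\sum_S\|q_S\|^2+84\gamma k.
$$
Comparison with (17) shows that $\sum_S\|q_S\|^2\ge\epsilon_0k/72$. Since $k=D^2n^3$, Lemma 7.2 with $m_0=n$ gives $\operatorname{OPT}(M)=\Omega(k\log k)$. ∎

Because $\operatorname{tr}M\le k$, the hardness persists when leaf rounding is added to the objective. It also holds for matrix–vector products: taking $A=M$ and $B=\mathbf 1$ gives $G=M$.

## 8. Related Work

### 8.1 Summation Order

Keeping partial sums small is a classical design principle [8]. Hallman and Ipsen obtain probabilistic error bounds in terms of their squares [9]. The kernel, its GEMM form, and the Huffman optimum for independent centered inputs are due to Sao et al. [1]. Their entropy bound has additive constant one and requires diagonal $M$. Theorem 4.3 removes that requirement, with a larger constant and the necessary root term.

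Kao and Wang prove NP-hardness and a logarithmic approximation ratio for the sum of absolute partial sums of known scalars [4]. Our objective is quadratic, and one tree must serve a whole input distribution or all entries of a product.

### 8.2 Vector Balancing

Moving fractional coefficients until they reach the boundary is the method of Beck and Fiala [10] and of Bárány and Grinberg [11]. Pesenti and Vladu guide such motions by regularized potentials [12]. Lemma 3.1 follows this general approach. Recursive balancing appears in the vector partitions of Bárány and Doerr [13] and in low-rank thinning [14].

The closest spectral estimates are those for the Gram–Schmidt walk [15, 16] and for thinning [14]. They are normalized by the largest vector length. For equal lengths, they offer a route to Proposition 4.4 up to a constant factor. The ingredients added here are the exact leading constant, the compensation across length classes, and the potential that makes the class bounds telescope.

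Steinitz-type results concern sequential orders. A recent preprint gives the optimal $O(\sqrt d)$ bound on partial sums of zero-sum families in the Euclidean unit ball of $\mathbb R^d$ [17]. This bounds the kernel cost by $O(kd)$. For the same inputs, Theorem 4.3 gives $k\{\log d+O(1)\}$ by allowing general trees.

### 8.3 Coding and Complexity

The passage from Shannon entropy to von Neumann entropy parallels Schumacher's coding theorem [18], although a reduction tree cannot change basis. Eppstein uses the prefix-code bound for a different hierarchical clustering objective [19]. Replacing variables by many sparsely connected copies, as in Theorem 7.3, is a standard device in hardness reductions; see, for example, Trevisan [20].

## 9. Summary and Limitations

For arbitrary correlations, the cost of a well-chosen reduction tree is bounded by the trace times the entropy of the spectrum, up to constant multiples of the trace and the root cost. The leading coefficient is sharp for every spectrum and is nearly attained by Gaussian instances of dimension at most $k$. The construction also achieves the best possible order of approximation in $k$, unless $\mathrm P=\mathrm{NP}$.

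### 9.1 Limitations

- The constant $C$ is large and has not been optimized. Proposition 4.4 gives small constants only for a constant diagonal and $k$ a power of two.
- The construction requires $M$ and free reordering of the inputs. It costs much more than one summation, so it is most relevant when a tree is reused.
- Corollary 5.1 assumes stochastic rounding. For round-to-nearest, our results apply through the calibrated model of [1].
- The lower bounds concern the kernel cost of uncompensated trees. Actual errors can be smaller, for example when operations are exact.

## Appendix A. Finite-Precision Construction

We verify the running time in Theorem 4.3. After scaling and regularization, all weights are rational and lie in $[k^{-2},2]$. Sorting, class membership, and the test for a spread set are exact. There are fewer than $k$ splits, $O(\log k)$ classes per split, and at most $k$ steps of Lemma 3.1 per class.

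All thresholds and box widths lie between $k^{-O(1)}$ and $k^{O(1)}$. The potential $P$ is therefore Lipschitz with constant $k^{O(1)}$. Since $g_t'$ is $1/t$-Lipschitz, so is $\Gamma\mapsto g_t'(\Gamma)$ in the Frobenius norm. Thus, for any fixed $a$, we can compute the coefficients in (7) to accuracy $k^{-a}$ in polynomial time.

An approximate lowest eigenvector of $Q$ on the free coordinates gives a unit direction with $Q(v)\le k^{-a+O(1)}$. The discontinuous matrix $R$ is used only to prove that this direction exists. Store the coordinates $z_i/b_i$ as dyadic rationals, setting one exactly to $\pm1$ when it reaches the boundary. Each step has length $O(\sqrt k)$ and increases $P$ by at most $k^{-a+O(1)}$.

For a sufficiently large constant $a$, inequality (11) therefore holds with an additional error of at most $k^{-4}$. A spread set exists only if $k\ge64$. The slack in (9) and the unused term $0.3\,E(S)$ in (10) absorb this error. The remainder of the proof is unchanged.

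## References

1. P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.
2. E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529, 2010.
3. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
4. M.-Y. Kao and J. Wang. Linear-time approximation algorithms for computing numerical summation with provably small errors. *SIAM J. Comput.* 29, 2000.
5. H. Gazit, G. L. Miller, and S.-H. Teng. Optimal tree contraction in the EREW model. In *Concurrent Computations*, Plenum, 1988.
6. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4:133–157, 1994.
7. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
8. N. J. Higham. The accuracy of floating point summation. *SIAM J. Sci. Comput.* 14, 1993.
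9. E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. arXiv:2203.15928, 2022.
10. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
11. I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41:1–9, 1981.
12. L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
13. I. Bárány and B. Doerr. Balanced partitions of vector sequences. *Linear Algebra Appl.* 414:464–469, 2006.
14. A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025. arXiv:2502.12063.
15. N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
16. C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. arXiv:1911.03071.
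17. OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.
18. B. Schumacher. Quantum coding. *Phys. Rev. A* 51, 1995.
19. D. Eppstein. Squarepants in a tree: sum of subtree clustering and hyperbolic pants decomposition. arXiv:cs/0604034, 2006.
20. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.
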